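\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\bD{\mathbf{D}}
\def\bS{\mathbf{S}}
\def\bm{\mathbf{m}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\rd{\mathrm{d}}
\def\rT{\mathrm{T}}
\def\div{\operatorname{div}}
\def\cov{\operatorname{cov}}
\def\var{\operatorname{var}}

\title{Worst-Case Entropy of Invariant Measure Perturbations under a Bound on the Nominal Law of the Noise Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study diffusion processes whose driving noise differs from a Wiener process by an unknown state-dependent drift. The diffusion matrix is uniformly elliptic, and the nominal invariant probability density function (PDF) is strongly log-concave. Given a stochastic upper bound on the magnitude of the drift under this PDF, we find the supremum, over such systems, of the relative entropy of the perturbed invariant PDF and of its R\'enyi divergence of any finite positive order. The supremum is the value of a scalar variational problem and is approached by planar systems with additive noise. For gradient perturbations of reversible systems, the worst case is explicit: it is the scalar Ornstein--Uhlenbeck process with a nondecreasing noise drift. The same holds for arbitrary drifts and orders at least one if the bounding law satisfies a slope condition, but not for all laws. The explicit bounds rest on a Gaussian rearrangement inequality. Among functions with a given law of the gradient norm, a convex nondecreasing function of one coordinate maximises both the centred exponential moment and the relative entropy of the exponentially tilted measure. We apply the results to quadratic-exponential moment conditions and to linear noise drifts.
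\end{abstract}

\section{Introduction}

A system which interacts with its environment can feed its own state back into the noise that drives it. The noise then has a drift $h$, and the invariant PDF of the state moves from its nominal form $p_*$ to another PDF $p$. Since $p$ is unknown, a usable estimate of this displacement has to be expressed through the nominal model.

Vladimirov \cite{V} obtained such an estimate for uniformly elliptic systems with a strongly log-concave $p_*$. Let $K$ be the reciprocal of the product of the ellipticity and concavity constants, and let $\Psi(\theta):=\ln\E_*e^{\theta|h|^2}$, where $\E_*$ is expectation over $p_*$. His bound on the relative entropy is
\begin{equation}\label{old}
\bD(p\|p_*)\le 2K\Psi'(\theta_K),
\qquad
(\theta_K-2K)\Psi'(\theta_K)=\Psi(\theta_K),\quad \theta_K>2K .
\end{equation}
It uses only two pieces of information: the number $K$ and the nominal law of $|h|$. We ask what the best bound from this information is, and which systems and drifts are the worst.

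The answer is stated in terms of a standard Gaussian variable $\xi$ with PDF $\varphi$. For a function $a\ge0$ on $\R$, let $\cD(a)$ be the relative entropy, with respect to $\varphi$, of the PDF proportional to $\varphi(x)\exp\int_0^xa$. Suppose $|h|$ is stochastically dominated under $p_*$ by a square integrable variable $H$. We show that the supremum of $\bD(p\|p_*)$ over all systems with coefficient $K$ is
\begin{equation}\label{answer}
\sup\Big\{\cD(a):\ a(\xi)=\sqrt K\Big(\E(H\mid\xi)+\sqrt{\E(H^2\mid\xi)}\Big)\Big\},
\end{equation}
where the joint law of $H$ and $\xi$ is free.

For gradient perturbations of reversible systems, the sharp bound is obtained by making $H$ a nondecreasing function of $\xi$. It is attained by a scalar Ornstein--Uhlenbeck process and is computed by quadratures. The same coupling solves (\ref{answer}) when the law of $H$ satisfies a slope condition. For other laws, a nominal probability flux can make the entropy larger than the gradient bound by an arbitrarily large factor.

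Moments of the nominal law of the drift have been used to prove existence and integrability of $p/p_*$ by Hino \cite{H}, Wang \cite{W}, and Bogachev, Kosov and Shaposhnikov \cite{BKS}. In the gradient case, the question is related to estimating $\E_*e^{Y-\E_*Y}$ through a moment of $|\nabla Y|$, as done by Pisier \cite{P}, Bobkov and G\"otze \cite{BG}, and Ivanisvili and Russell \cite{IR}; see also Cianchi, Musil and Pick \cite{CMP}. Corollary~\ref{cor:grad} gives the optimal estimate of this quantity for every law of $|\nabla Y|$.

Our passage to one dimension is classical in method. It uses Talenti's level-set argument \cite{T} in its Gaussian form \cite{BBMP,E}, with the data averaged over level sets as in \cite{AT}. Such a reduction does not say how the gradient should be arranged along the line. For Lebesgue norms in Euclidean domains, the corresponding arrangement problem was studied in \cite{ALT,C,GN}. The main new steps here are its solution for the Gaussian entropy (Theorem~\ref{th:rearr}) and the construction which shows that (\ref{answer}) is exact (Theorem~\ref{th:ach}).

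Section~\ref{sec:sys} fixes the class of systems. Section~\ref{sec:scalar} introduces the scalar comparison model, and Section~\ref{sec:rearr} proves the rearrangement inequality. Section~\ref{sec:bounds} derives the entropy bounds, whose achievability is the subject of Section~\ref{sec:ach}. Sections~\ref{sec:mom} and \ref{sec:lin} compare them with (\ref{old}) for quadratic-exponential moments and linear drifts. Section~\ref{sec:conc} concludes.

\section{Uncertain Stochastic Systems}\label{sec:sys}

The state $X$ in $\R^n$ and the noise $W$ in $\R^m$ satisfy
\begin{equation}\label{sde}
\rd X_t=f(X_t)\rd t+g(X_t)\rd W_t,\qquad \rd W_t=h(X_t)\rd t+\rd V_t,
\end{equation}
where $V$ is a standard Wiener process. The maps $f$, $g$ are smooth and globally Lipschitz, while $h$ is Borel and locally bounded. With $D:=gg^\rT$, the nominal and actual generators are
\[
\cL_*\eta:=f^\rT\nabla\eta+\tfrac12\operatorname{Tr}(D\eta''),\qquad
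\cL\eta:=\cL_*\eta+h^\rT g^\rT\nabla\eta .
\]
Throughout, the nominal system has an invariant PDF $p_*$, and for some $\lambda,\mu>0$,
\begin{equation}\label{K}
D\succcurlyeq\lambda I_n,\qquad -(\ln p_*)''\succcurlyeq\mu I_n,\qquad K:=\frac1{\lambda\mu}.
\end{equation}
As in \cite{V}, we call $K$ the gain coefficient. The nominal probability flux $U:=p_*f-\frac12\div(p_*D)$ has zero divergence.

By an invariant PDF of (\ref{sde}) we mean a PDF $p$ with $\int p\,\cL\eta\,\rd x=0$ for all $\eta\in C_c^\infty$. It is positive, continuous and locally in the Sobolev space $W^{1,2}$ \cite[Chapter~1]{BKRS}. When $f+gh$ is Lipschitz, it is the density of the unique invariant measure of $X$. Put
\[
r:=p/p_*,\qquad \psi:=g^\rT\nabla\ln r .
\]
The equation for $p$ then reads
\begin{equation}\label{flux}
\div\big(rU+p\,g\,(h-\tfrac12\psi)\big)=0 .
\end{equation}
We call the drift \emph{saturating} if $h=\frac12\psi$. This is the equality case of the Dirichlet form bound in \cite[Section~5]{V}. It includes the gradient perturbations of reversible systems, where $U=0$, $h=\frac12g^\rT\nabla Y$ and $p\propto e^Yp_*$.

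The R\'enyi divergence of order $\beta\in(0,\infty)\setminus\{1\}$ is $\bD_\beta(p\|p_*):=\frac1{\beta-1}\ln\E_*r^\beta$, and $\bD_1=\bD$ is the relative entropy $\E_*(r\ln r)$.

Let $\nu$ be the law of a variable $H\ge0$ with $\E H^2<\infty$. The drift is \emph{$\nu$-bounded} if, for every $l\ge0$, the nominal probability of $\{|h|>l\}$ is at most $\nu((l,\infty))$. For example, $\nu$ can be the nominal law of $|h|$ itself.

\section{Scalar Comparison Model}\label{sec:scalar}

For a real random variable $Y$, let
\[
\bS(Y):=\frac{\E(Ye^Y)}{\E e^Y}-\ln\E e^Y
\]
be the relative entropy of the tilted measure with density $e^Y/\E e^Y$, and let $\bS(Y):=\infty$ if $\E e^Y=\infty$. Adding a constant to $Y$ does not change $\bS(Y)$. Put $\bS_1:=\bS$ and
\begin{equation}\label{herbst}
\bS_\beta(Y):=\frac{\beta}{\beta-1}\int_1^\beta\bS(sY)\frac{\rd s}{s^2},\qquad \beta\in(0,\infty)\setminus\{1\}.
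\end{equation}
Part (c) of the next lemma is the identity behind Herbst's argument \cite{L}.

\begin{lem}\label{lem:S}
{\rm(a)} The functional $\bS_\beta$ is lower semicontinuous under convergence in distribution.

{\rm(b)} If $T$ is nondecreasing and $1$-Lipschitz, then $\bS_\beta(T(Y))\le\bS_\beta(Y)$.

{\rm(c)} If $\E e^Y<\infty$, then $\bS_\beta(Y)$ is the R\'enyi divergence of order $\beta$ of the tilted measure. If $\E|Y|<\infty$, then $\ln\E e^{Y-\E Y}=\int_0^1\bS(sY)s^{-2}\rd s$.
\end{lem}

\begin{proof}
Along a differentiable family of bounded variables,
\begin{equation}\label{dS}
\partial_t\bS(Y_t)=\cov_t(Y_t,\partial_tY_t),
\end{equation}
where the covariance is over the measure tilted by $Y_t$. For $Y_t=T(Y)+t(Y-T(Y))$, both arguments are nondecreasing functions of $Y$, so the covariance is nonnegative. This proves (b) for bounded $Y$. For such $Y$, part (c) follows from $\partial_s(s^{-1}\ln\E e^{sY})=s^{-2}\bS(sY)$.

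Let $Y^M$ be the truncation of $Y$ to $[-M,M]$. By the bounded case, $\bS(Y^M)$ is nondecreasing in $M$, and its limit is $\bS(Y)$. If $\E e^Y<\infty$, this follows by monotone and dominated convergence. Otherwise, the tilted probability of $\{Y>A\}$ tends to one for every $A$, so the limit is at least $-\ln\mathbf P(Y>A)$ and hence infinite.

Thus $\bS$ is a supremum of functionals which are continuous under convergence in distribution. With Fatou's lemma, this gives (a). Parts (b) and (c) extend to unbounded $Y$ by truncation.
\end{proof}

Let $\gamma$ and $\Phi$ be the standard Gaussian measure on $\R$ and its distribution function, and write $\langle a\rangle:=\int a\,\rd\gamma$. A \emph{slope} is a locally integrable function $a:\R\to\R_+$. Define
\[
u_a(x):=\int_0^xa(y)\rd y,\qquad
\pi_a:=\frac{e^{u_a}\varphi}{\langle e^{u_a}\rangle},\qquad
\cD_\beta(a):=\bS_\beta(u_a(\xi)),\qquad \cD:=\cD_1 .
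\]
Here $\pi_a$ is defined when $\langle e^{u_a}\rangle<\infty$, and then $\cD_\beta(a)=\bD_\beta(\pi_a\|\varphi)$. It is the invariant PDF of the system
\begin{equation}\label{OU}
\rd X_t=-\frac{X_t}{2K}\rd t+\frac1{\sqrt K}\rd W_t,\qquad h=\frac{a}{2\sqrt K},
\end{equation}
which has $p_*=\varphi$, gain coefficient $K$ and a saturating drift. By Lemma~\ref{lem:S}(b), $\cD_\beta(a)\le\cD_\beta(b)$ whenever $a\le b$.

For a bounded slope $a$ and a nondecreasing Lipschitz function $\chi$ with mean $\bar\chi$ over $\pi_a$, put
\[
G_{a,\chi}(x):=\frac1{\varphi(x)}\int_x^\infty(\chi-\bar\chi)\pi_a\,\rd y\ \ge0 .
\]
Let $\cov_a$ denote covariance over $\pi_a$. For every bounded $v$ of either sign, integration by parts gives
\begin{equation}\label{infl}
\cov_a(\chi,u_v)=\langle G_{a,\chi}\,v\rangle .
\end{equation}
Hence $G_{a,\chi}$ is the gradient of $\int\chi\pi_a$ with respect to $a$. Formula (\ref{dS}) remains valid for functions of $\xi$ of linear growth, so the gradient of $\cD$ is $G_{a,u_a}$.

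\begin{lem}\label{lem:G}
Let $a$ be a bounded slope with $a\ge c\ge0$, and let $\chi$ be convex, nondecreasing and Lipschitz. Then $e^{-cx}G_{a,\chi}(x)$ is nondecreasing in $x$.
\end{lem}

\begin{proof}
Since $\pi_a(\cdot+c)=\pi_{a(\cdot+c)-c}$ and $\varphi(x+c)/\varphi(x)$ is proportional to $e^{-cx}$, it suffices to take $c=0$. Fix $x$, and write $\pi:=\pi_a$ and $P:=\int_{-\infty}^x\pi$. We must show that the linear functional
\[
\Lambda(\chi):=\varphi(x)G_{a,\chi}'(x)=x\int_x^\infty(\chi-\bar\chi)\pi\,\rd y+(\bar\chi-\chi(x))\pi(x)
\]
is nonnegative at $\chi$. From $\pi'(y)=(a(y)-y)\pi(y)$ and $a\ge0$, we obtain
\begin{equation}\label{mean}
\bm(a):=\int y\pi\,\rd y=\int a\pi\,\rd y\ge0,\qquad
-\int_{-\infty}^xy\pi\,\rd y\le\pi(x)\le\int_x^\infty y\pi\,\rd y .
\end{equation}

First take $\chi(y)=y$. Replacing $\pi(x)$ in $\Lambda(\chi)$ by its two bounds in (\ref{mean}) gives $\bm(a)\int(x-y)_+\pi\,\rd y$ and $\bm(a)\int(y-x)_+\pi\,\rd y$. Both are nonnegative, and $\Lambda(\chi)$ lies between them.

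Next, if $\chi\ge0$ vanishes on $(-\infty,x]$, then $\Lambda(\chi)=\bar\chi\,(xP+\pi(x))\ge0$ by (\ref{mean}). If $\chi$ vanishes on $[x,\infty)$, then $\Lambda(\chi)=\bar\chi\,(\pi(x)-x(1-P))$ depends on $\chi$ only through $\bar\chi$.

In general, let $k\ge0$ be a subgradient of $\chi$ at $x$, and write
\[
\chi(y)=\chi(x)+k(y-x)+\chi_+(y)+\chi_-(y),
\]
where $\chi_+\ge0$ vanishes to the left of $x$, and $0\le\chi_-\le k(x-y)_+$. Then $\Lambda(\chi_+)\ge0$. Moreover, $\Lambda(k(y-x)+\chi_-)$ lies between $k\Lambda(y-x)$ and $k\Lambda((y-x)_+)$, and both of these are nonnegative.
\end{proof}

\section{Gaussian Rearrangement Inequality}\label{sec:rearr}

Let $a^\uparrow$ be the nondecreasing function with the same law as $a$ under $\gamma$. For nonnegative functions, write $a\prec b$ if $\langle(a-l)_+\rangle\le\langle(b-l)_+\rangle$ for all $l\ge0$. This is the increasing convex order. For integrable $a$, $b$, it is equivalent to $\langle Ga^\uparrow\rangle\le\langle Gb^\uparrow\rangle$ for all nondecreasing $G\ge0$ \cite[Section~4.A]{SS}.

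\begin{thm}\label{th:rearr}
Let $a$, $b$ be slopes, with $b$ nondecreasing.

{\rm(a)} If $a\prec b$, then $\cD_\beta(a)\le\cD_\beta(b)$ for all $\beta>0$. In particular, $\cD_\beta(a)\le\cD_\beta(a^\uparrow)$.

{\rm(b)} Suppose $a^2\prec b^2$ and, for some $c>0$,
\begin{equation}\label{slope}
b\ge c\quad\text{and}\quad e^{-cx}b(x)\ \text{is nonincreasing}.
\end{equation}
Then $\cD_\beta(a)\le\cD_\beta(b)$ for all $\beta\ge1$.
\end{thm}

The proof first compares the means of $\pi_a$ and $\pi_{a^\uparrow}$. It then passes to the entropies through a deformation along which the entropy decreases at a rate equal to the mean.

\begin{proof}
The hypotheses are preserved when $a$ and $b$ are multiplied by $s>0$ in (a), and by $s\ge1$ in (b). By (\ref{herbst}), we may therefore take $\beta=1$.

\emph{Step 1: the means.}
Let $a$ be bounded. By (\ref{infl}), the derivative of $\bm$ along the segment from $a$ to $a^\uparrow$ has the form $\langle G(a^\uparrow-a)\rangle$, where $G$ is nondecreasing by Lemma~\ref{lem:G} with $\chi(y)=y$. It is nonnegative by the Hardy--Littlewood inequality. Hence
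\begin{equation}\label{means}
\bm(a)\le\bm(a^\uparrow).
\end{equation}

\emph{Step 2: a deformation.}
Let $a\ne0$ be a step slope with finitely many maximal intervals of constancy. Call such an interval $J$ \emph{flat} if $a=0$ on it, and put $c_J:=\E(\xi\mid\xi\in J)$. For a finite endpoint $z$ of a flat interval $J$, let $a_z>0$ be the value of $a$ on the other side of $z$. For small $t\ge0$, define a slope $a^t$ by three operations:
\begin{itemize}
\item lower all positive values by $t$;
\item move all breakpoints to the left by $t$;
\item move each finite endpoint $z$ of each flat $J$ away from $J$ by a further $t|z-c_J|/a_z$.
\end{itemize}
Let $\bar x$ be the function equal to $c_J$ on each flat $J$, and to $x$ elsewhere. At $t=0$, in the sense of distributions,
\[
\partial_ta^t=-1_{\{a>0\}}+a'-\sum_z|z-c_J|\,\delta_z=(a-\bar x)'.
\]
So $\partial_tu_{a^t}=a-\bar x$ almost everywhere, up to a constant, and the difference quotients are $O(1+|x|)$. Both $u_a$ and $\pi_a/\varphi$ are constant on each flat interval, so $\cov_a(u_a,\bar x)=\cov_a(u_a,x)$. Therefore
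\begin{equation}\label{diss}
\partial_t\cD(a^t)\big|_{t=0}=\cov_a(u_a,a-x)=\int u_a\pi_a'\,\rd x=-\bm(a).
\end{equation}

\emph{Step 3: the deformation after rearrangement.}
In this step, put $b:=a^\uparrow$. We claim that
\begin{equation}\label{diss2}
\partial_t\cD\big((a^t)^\uparrow\big)\big|_{t=0}\le-\bm(b).
\end{equation}
Let $v_0<\dots<v_k$ be the values of $a$, and $x_1<\dots<x_k$ the breakpoints of $b$. The set $A_i:=\{a\ge v_i\}$ has measure $1-\Phi(x_i)$. Under the motion of the breakpoints, this measure changes at the initial rate
\[
\rho_i(a)=\langle x1_{A_i}\rangle-\sum_{z:\ a_z\ge v_i}\frac{w_z}{a_z},\qquad w_z:=\varphi(z)|z-c_J| .
\]
The nondecreasing step slopes $(a^t)^\uparrow$ and $b^t$ have the same values and differ only in their breakpoints. Put $G:=G_{b,u_b}$, which is nonnegative and, by Lemma~\ref{lem:G}, nondecreasing. By (\ref{infl}), and by (\ref{diss}) applied to $b$,
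\[
\partial_t\cD\big((a^t)^\uparrow\big)\big|_{t=0}+\bm(b)
=\sum_{i=1}^k(v_i-v_{i-1})G(x_i)\big(\rho_i(a)-\rho_i(b)\big).
\]
Among sets of given measure, $\langle x1_A\rangle$ is largest for a right half-line. The first terms of the $\rho_i$ thus make a nonpositive contribution. This proves (\ref{diss2}) if $v_0>0$, since there are then no flat intervals.

If $v_0=0$, the monotonicity of $G$ gives
\[
\sum_z\frac{w_z}{a_z}\sum_{i\ge1:\ v_i\le a_z}(v_i-v_{i-1})G(x_i)\ \ge\ G(x_1)\sum_zw_z ,
\]
with equality when $a$ is replaced by $b$. It remains to show that $\sum_zw_z$ is no smaller for $a$ than for $b$. Integration by parts yields
\[
\sum_zw_z=\sum_{J\ \text{flat}}\gamma(J)\big(1-\var(\xi\mid\xi\in J)\big).
\]
The flat intervals of $a$ have total measure $\Phi(x_1)$, and the only flat interval of $b$ is $(-\infty,x_1)$. It therefore suffices to prove that, for every interval $J$,
\begin{equation}\label{var}
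\gamma(J)\le\Phi(x_1)\quad\Longrightarrow\quad\var(\xi\mid\xi\in J)\le\var(\xi\mid\xi<x_1).
\end{equation}
The function $I:=\varphi\circ\Phi^{-1}$ is concave, symmetric about $\frac12$ and zero at the origin. If $\Phi(J)=(\tau,\tau+l)$, then
\[
\var(\xi\mid\xi\in J)=\iint_{0<s<s'<1}\Big(\int_s^{s'}\frac{l\,\rd y}{I(\tau+ly)}\Big)^2\rd s\,\rd s' .
\]
This is convex in $\tau\in[0,1-l]$ and has equal values at the two ends, so it is largest at $\tau=0$. There it is nondecreasing in $l$, because $l/I(ly)$ is. This proves (\ref{var}) and hence (\ref{diss2}).

\emph{Step 4: a maximum principle.}
The step slopes with values in $[0,M]$ and at most a given number of intervals form a compact subset of $L^1(\gamma)$. The functional
\[
F(a):=e^{-\cD(a^\uparrow)}-e^{-\cD(a)}
\]
is continuous on the slopes bounded by $M$, because rearrangement is nonexpansive in $L^1(\gamma)$. Suppose its maximum over the compact set is positive and is attained at $a$. Then $a\ne0$, so $\bm(a)>0$, and $a^t$ stays in the set for small $t$. By (\ref{means}), (\ref{diss}) and (\ref{diss2}),
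\[
\partial_tF(a^t)\big|_{t=0}\ge e^{-\cD(a^\uparrow)}\bm(a^\uparrow)-e^{-\cD(a)}\bm(a)\ge\bm(a)F(a)>0,
\]
which is a contradiction. Hence $\cD(a)\le\cD(a^\uparrow)$ for step slopes and, by density, for all bounded slopes.

\emph{Step 5: bounded $a$ and $b$.}
Now let $a$, $b$ be as in the theorem and bounded. By Step 4, we may assume that $a$ is nondecreasing. Along the segment from $a$ to $b$, the derivative of $\cD$ is $\langle G(b-a)\rangle$, where $G\ge0$ is nondecreasing by Lemma~\ref{lem:G}. In case (a), this derivative is nonnegative.

In case (b), first replace $a$ by $\max(a,c)$. This does not decrease $\cD(a)$, and it preserves $a^2\prec b^2$ because $b\ge c$. By Lemma~\ref{lem:G} and (\ref{slope}), the ratio $G/b$ is then nondecreasing, and
\[
\langle G(b-a)\rangle\ge\Big\langle\frac G{2b}\,(b^2-a^2)\Big\rangle\ge0 .
\]

\emph{Step 6: truncation.}
Let $\kappa=1$ in (a) and $\kappa=2$ in (b). We may assume $\langle e^{u_b}\rangle<\infty$. Since $\langle e^{u_b}\rangle\ge e^{xb(x)}(1-\Phi(2x))$ for $x>0$, the slope $b$ grows at most linearly, and $b^\kappa$ is integrable. By Lemma~\ref{lem:S}(a), we may also assume $a^\kappa\le M_0$ for some $M_0$. Only unbounded $b$ remains to be considered. For $\epsilon>0$ and $0\le l\le M_0$,
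\[
\langle(a^\kappa-\epsilon-l)_+\rangle
\le\langle(b^\kappa-l)_+\rangle-\epsilon\,\gamma(b^\kappa>M_0+\epsilon)
\le\langle(\min(b,M)^\kappa-l)_+\rangle
\]
once $M$ is large enough. Thus $(a^\kappa-\epsilon)_+\prec\min(b,M)^\kappa$. Truncation at $M\ge c$ preserves (\ref{slope}), so Step 5 gives $\cD((a^\kappa-\epsilon)_+^{1/\kappa})\le\cD(\min(b,M))\le\cD(b)$. Let $\epsilon\to0$ and use Lemma~\ref{lem:S}(a).
\end{proof}

Theorem~\ref{th:rearr} does not extend to all convex divergences. As $\epsilon\to0$, the ratio $\|\pi_{\epsilon a}-\varphi\|_{L^1}/\epsilon$ tends to $\langle|u_a-\langle u_a\rangle|\rangle$. If $a$ is the indicator of a set of small measure $q$, this limit is asymptotic to $q\sqrt{\pi/2}$ for a centred interval, but is $o(q)$ for a half-line. So the theorem fails for the total variation distance.

The next lemma is the standard symmetrisation step, which carries the theorem to $\R^n$. We view functions on $\R^n$ as random variables under $p_*$, and enlarge the probability space by independent uniform variables when needed.

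\begin{lem}\label{lem:iso}
Let $Y\in W^{1,1}_{\rm loc}(\R^n)$ and $\E_*|\nabla Y|<\infty$. There exist a standard Gaussian $\xi$ and a nondecreasing $u$ such that $Y=u(\xi)$, and such that conditioning a function of the state on $\xi$ is the same as conditioning it on $Y$. The slope defined by $a(\xi)=\mu^{-1/2}\E_*(|\nabla Y|\mid\xi)$ satisfies
\begin{equation}\label{incr}
u(x')-u(x)\le\int_x^{x'}a(z)\rd z,\qquad x<x'.
\end{equation}
Consequently, $\bS_\beta(sY)\le\cD_\beta(sa)$ for all $s,\beta>0$.
\end{lem}

\begin{proof}
Let $F$ be the distribution function of $Y$, and $u:=F^{-1}\circ\Phi$. Choose $\Phi(\xi)$ uniformly in $[F(Y-),F(Y)]$ by independent randomisation. By the Bakry--Ledoux inequality \cite{BL}, under (\ref{K}) a set of nominal probability $q$ has $p_*$-weighted perimeter at least $\sqrt\mu\,I(q)$. With $N(y):=\E_*(|\nabla Y|\mid Y=y)$, the coarea formula gives the inequality of measures
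\[
\sqrt\mu\,I(F(y))\,\rd y\le N(y)\,\rd F(y).
\]
Divide by $I(F(y))$ and integrate over $(u(x),u(x'))$ with the atoms of $F$ removed. If $y=u(z)$ is not an atom, then $I(F(y))=\varphi(z)$, which yields (\ref{incr}). The last assertion follows from Lemma~\ref{lem:S}(b).
\end{proof}

\begin{cor}\label{cor:grad}
Let $p_*$ be any PDF with $-(\ln p_*)''\succcurlyeq\mu I_n$, and let $Y$ be as in Lemma~\ref{lem:iso}. Let $b$ be the nondecreasing slope for which $b(\xi)$ has the law of $|\nabla Y|/\sqrt\mu$. Then, for all $\beta>0$,
\[
\bS_\beta(Y)\le\cD_\beta(b),\qquad
\E_*e^{Y-\E_*Y}\le\big\langle e^{u_b-\langle u_b\rangle}\big\rangle .
\]
Both are equalities for the standard Gaussian $p_*$ with $\mu=1$ and $Y(x)=u_b(x_1)$.
\end{cor}

\begin{proof}
By Jensen's inequality, the slope $a$ of Lemma~\ref{lem:iso} satisfies $a\prec b$. So $\bS(sY)\le\cD(sb)$ for all $s>0$ by Theorem~\ref{th:rearr}(a). Both $Y$ and $u_b(\xi)$ are integrable, by (\ref{incr}) and the estimate $\langle|u_a|\rangle\le\sqrt{\pi/2}\,\langle a\rangle$, which holds for any slope. Now apply (\ref{herbst}) and Lemma~\ref{lem:S}(c).
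\end{proof}

\section{Entropy Bounds on PDF Perturbation}\label{sec:bounds}

The entropy identity of \cite[Section~4]{V} states that $h^\rT\psi-\frac12|\psi|^2$ has zero mean over $p$. We need it on each level set of $r$ separately.

\begin{lem}\label{lem:level}
If $\E_*|h|^2<\infty$, then every invariant PDF satisfies
\begin{equation}\label{level}
\E_*\big(|\psi-h|^2\mid r\big)=\E_*\big(|h|^2\mid r\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\omega\ge0$ be smooth and compactly supported in $(0,\infty)$. Let $F$ be the solution of $s^2F''(s)=\omega(s)$ which vanishes for large $s$, so that $F(s)$ and $sF'(s)$ are bounded. Test (\ref{flux}) with $\eta F'(r)$, where $\eta\in C_c^\infty$. Since $\div U=0$, the terms containing $U$ sum to $\int F(r)U^\rT\nabla\eta\,\rd x$. Using also $p_*\cL_*\eta=U^\rT\nabla\eta+\frac12\div(p_*D\nabla\eta)$, we obtain
\[
\tfrac12\E_*\big(\eta\,\omega(r)(|\psi-h|^2-|h|^2)\big)
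=\E_*\big(F(r)\cL_*\eta+rF'(r)h^\rT g^\rT\nabla\eta\big).
\]
Take $\eta(x)=\eta_1(x/R)$, where $\eta_1$ is radially nonincreasing and equals one near the origin. Since $f$, $g$ grow at most linearly, $\cL_*\eta$ and $g^\rT\nabla\eta$ are bounded uniformly in $R\ge1$, and they tend to zero pointwise as $R\to\infty$. Hence the right-hand side tends to zero. Monotone convergence gives $\E_*(\omega(r)|\psi-h|^2)=\E_*(\omega(r)|h|^2)$ for all such $\omega$.
\end{proof}

Let $\cA(K,\nu)$ be the set of slopes
\begin{equation}\label{A}
a(\xi)=\sqrt K\Big(\E(H\mid\xi)+\sqrt{\E(H^2\mid\xi)}\Big)
\end{equation}
generated by all couplings of a standard Gaussian $\xi$ with a variable $H$ of law $\nu$. Put
\[
\cB_\beta(K,\nu):=\sup_{a\in\cA(K,\nu)}\cD_\beta(a).
\]
The nondecreasing coupling generates the slope
\begin{equation}\label{b}
b:=2\sqrt K\,F_\nu^{-1}\circ\Phi\ \in\ \cA(K,\nu),
\end{equation}
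where $F_\nu^{-1}$ is the quantile function of $\nu$. Since $a(\xi)^2\le4K\E(H^2\mid\xi)$ in (\ref{A}), Jensen's inequality gives
\begin{equation}\label{sq}
a^2\prec b^2\qquad\text{for all }a\in\cA(K,\nu).
\end{equation}

\begin{thm}\label{th:bound}
Suppose the system satisfies (\ref{K}), the drift $h$ is $\nu$-bounded, and $p$ is an invariant PDF. Let $b$ be given by (\ref{b}).

{\rm(a)} For all $\beta>0$, we have $\bD_\beta(p\|p_*)\le\cB_\beta(K,\nu)$.

{\rm(b)} If $h$ is saturating, then $\bD_\beta(p\|p_*)\le\cD_\beta(b)$ for all $\beta>0$.

{\rm(c)} If $b$ satisfies (\ref{slope}), then $\cB_\beta(K,\nu)=\cD_\beta(b)$ for all $\beta\ge1$.

{\rm(d)} If $b$ is $L$-Lipschitz with $L>0$, then, for all $\beta\ge1$,
\[
\cD_\beta(b)\le\cB_\beta(K,\nu)\le\cD_\beta\big(\max(b,\sqrt L)\big).
\]
If $\langle e^{u_b}\rangle<\infty$, the values $\cD_\beta(b)$ are attained, for all $\beta$ at once, by the scalar system (\ref{OU}) with $a=b$.
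\end{thm}

\begin{proof}
We have $|\nabla\ln r|\le|\psi|/\sqrt\lambda$, and $\E_*|\psi|^2<\infty$ by (\ref{level}). Lemma~\ref{lem:iso} with $Y=\ln r$ therefore gives
\[
\bD_\beta(p\|p_*)\le\cD_\beta(a),\qquad a(\xi):=\sqrt K\,\E_*(|\psi|\mid\xi).
\]
Choose a variable $H\ge|h|$ with law $\nu$. By (\ref{level}),
\[
\E_*(|\psi|\mid\xi)\le\E_*(|h|\mid\xi)+\sqrt{\E_*(|\psi-h|^2\mid\xi)}\le\E(H\mid\xi)+\sqrt{\E(H^2\mid\xi)},
\]
which proves (a). If $\psi=2h$, then $a\prec b$, and Theorem~\ref{th:rearr}(a) gives (b). Part (c) follows from (\ref{sq}) and Theorem~\ref{th:rearr}(b). So does (d), because $\max(b,\sqrt L)$ satisfies (\ref{slope}) with $c=\sqrt L$. Finally, in (\ref{OU}) with $a=b$, the nominal law of $h$ is $\nu$, and $p=\pi_b$.
\end{proof}

Part (d) applies whenever $h$ is Lipschitz, as assumed in \cite{V}, and $\nu$ is the nominal law of $|h|$. Indeed, (\ref{incr}) with $Y=|h|$ shows that $b$ has Lipschitz constant at most $2\sqrt{K/\mu}$ times that of $|h|$.

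\section{Upper Bound Achievability}\label{sec:ach}

Equality in the proof of Theorem~\ref{th:bound}(a) requires that the level sets of $r$ be nearly flat and that $|\psi|$ vary along them together with $|h|$. We arrange this with a finely layered structure, like the laminates of homogenisation theory. The nominal flux is then chosen to make $p$ invariant.

\begin{thm}\label{th:ach}
For any $K>0$, $\beta>0$ and $\nu$ with a finite second moment, $\cB_\beta(K,\nu)$ is the supremum of $\bD_\beta(p\|p_*)$ over the systems in Theorem~\ref{th:bound} with gain coefficient $K$. The supremum is unchanged if $n=m=2$, $g=I_2/\sqrt K$, $p_*$ is standard Gaussian, and $h$ is smooth, bounded and Lipschitz.
\end{thm}

\begin{proof}
Replacing $(f,g,h)$ by $(f/K,g/\sqrt K,h/\sqrt K)$ preserves $p$ and $p_*$, so it suffices to take $K=1$. The case $\nu=\delta_0$ is trivial. Any coupling can be written as $H=H(\xi,\theta)$, where $\theta$ is uniform on $\R/\mathbb Z$ and independent of $\xi$. Its slope is
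\[
a=\bar H+s,\qquad \bar H(x):=\int_0^1H(x,\theta)\rd\theta,\qquad s(x)^2:=\int_0^1H(x,\theta)^2\rd\theta .
\]

\emph{Step 1: smoothing.}
If functions $H$ converge in $L^2(\gamma\times\rd\theta)$, the corresponding $u_a$ converge pointwise. By Lemma~\ref{lem:S}(a), we may thus replace $H$ by $L^2$-approximations whose laws are stochastically dominated by $\nu$.

Take a nonzero simple function $\sum_iv_i1_{A_i}\le H$ close to $H$, with $v_i>0$ and disjoint $A_i$ of positive measure. Approximate the $A_i$ by disjoint open sets $O_i$ of slightly smaller measure, relatively compact in $\R\times(0,1)$. Approximate $v_i1_{O_i}$ from below by smooth nonnegative functions supported in $O_i$. Use the measure saved from $A_1$ for one more smooth term, with values in $[0,v_1]$ and a support of small measure disjoint from the $O_i$. For large $R$, this term can be made positive on $[-R,R]\times\{0\}$ and independent of $\theta$ for $|x|\ge R-1$.

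We may therefore assume that $H$ is smooth, compactly supported and independent of $\theta$ for $|x|\ge R-1$, and that $\bar H>0$ on $[-R,R]$.

\emph{Step 2: the level sets.}
For $|x|\le R$, put
\[
w(x,\theta):=\int_0^\theta\Big(\frac{H(x,\theta')+s(x)}{a(x)}-1\Big)\rd\theta' .
\]
This function is smooth and periodic in $\theta$. It vanishes for $|x|\ge R-1$, and we extend it by zero. Also $1+\partial_\theta w\ge\frac12$, because $\bar H\le s$. On the plane with the standard Gaussian PDF $p_*$, define
\[
\theta:=\frac{x_1}\epsilon+\Phi(x_2),\qquad
\sigma:=x_1+\epsilon w(x_1,\theta),\qquad
h:=H(x_1,\theta)\frac{\nabla\sigma}{|\nabla\sigma|}.
\]
Uniformly, $\nabla\sigma=(1+\partial_\theta w,0)+O(\epsilon)$, so $(\sigma,x_2)$ are global coordinates for small $\epsilon>0$. Modulo one, $\theta$ is uniform and independent of $x_1$. Hence $h$ is $\nu$-bounded.

Given $\sigma=z$, the conditional density of $x_2$ is proportional to $p_*/\partial_1\sigma$. On this level curve, $x_1=z+O(\epsilon)$ and
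\[
\theta+w(z,\theta)=z/\epsilon+\Phi(x_2)+O(\epsilon).
\]
The substitution of $\theta$ for $\Phi(x_2)$, with the error term omitted, has Jacobian $1+\partial_\theta w$. This cancels the factor $1/\partial_1\sigma$ up to $O(\epsilon)$. Thus the conditional law of $\theta$ modulo one tends to the uniform law, uniformly in $|z|\le R$. It follows that the smooth slope
\[
a_\epsilon(z):=\frac{2\E_*(h^\rT\nabla\sigma\mid\sigma=z)}{\E_*(|\nabla\sigma|^2\mid\sigma=z)}
\]
converges uniformly on $[-R,R]$ to
\[
2a\,\frac{\int H(H+s)\rd\theta}{\int(H+s)^2\rd\theta}
=2a\,\frac{s^2+s\bar H}{2s^2+2s\bar H}=a .
\]
For $|z|\ge R-1$, we have $\sigma=x_1$ and $a_\epsilon=2H=a$. Define
\[
r:=\frac{e^{u_{a_\epsilon}(\sigma)}}{\E_*e^{u_{a_\epsilon}(\sigma)}},\qquad p:=rp_* .
\]
Since $u_{a_\epsilon}(\sigma)\to u_a(x_1)$ uniformly, $\bD_\beta(p\|p_*)\to\cD_\beta(a)$ as $\epsilon\to0$.

\emph{Step 3: the nominal flux.}
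Fix a small $\epsilon$ and put $j:=h-\frac12\nabla\ln r$. This field vanishes for $|\sigma|\ge R-1$, and $\E_*(j^\rT\nabla\sigma\mid\sigma)=0$ by the choice of $a_\epsilon$. Hence $\div(pj)$ integrates to zero against every test function of $\sigma$. In the coordinates $(\sigma,x_2)$, define $k$ by
\[
\varphi(x_2)k(\sigma,x_2):=-\frac{\div(pj)}{r\,a_\epsilon(\sigma)\,\partial_1\sigma}
\]
for $|\sigma|\le R$, and by zero elsewhere. Then $\int\varphi(y)k(\sigma,y)\rd y=0$ for every $\sigma$. Put
\[
S:=\int_{-\infty}^{x_2}\varphi(y)k(\sigma,y)\rd y,\qquad
U:=(\partial_2S,-\partial_1S),\qquad
f(x):=-\frac x2+\frac{U(x)}{p_*(x)},
\]
where $\partial_1$, $\partial_2$ refer to the original coordinates. Since $\div U=0$, the PDF $p_*$ is invariant for the nominal system. Moreover, $U^\rT\nabla\sigma=\varphi(x_2)k\,\partial_1\sigma$, so that $U^\rT\nabla r=-\div(pj)$. This is (\ref{flux}), and so $p$ is invariant for the perturbed system.

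It remains to check regularity. The fields $h$, $j$, $\nabla\sigma$ depend on $x_2$ only through $\Phi(x_2)$ and $\varphi(x_2)$, and their second components contain the factor $\varphi(x_2)$. Hence $h$ and $k$ are bounded together with all their derivatives. Because $k(\sigma,\cdot)$ has zero Gaussian mean, each $\sigma$-derivative of $S$ is $O(\varphi(x_2)/(1+|x_2|))$. As $S$ vanishes for $|x_1|\ge R$, the field $U/p_*$ has bounded first derivatives, and $f$ is Lipschitz.
\end{proof}

Theorem~\ref{th:ach} shows that parts (b) and (c) of Theorem~\ref{th:bound} need some restriction on the drift or on its law. Let $H$ equal one with probability $q=1-\Phi(z)$ and zero otherwise. The independent coupling gives $a=\sqrt K(q+\sqrt q)$, so $\cB_1(K,\nu)\ge Kq/2$. On the other hand, $\cD(b)/K\to2\var((\xi-z)_+)$ as $K\to0$, and this variance is $o(q)$ as $q\to0$. The ratio $\cB_1(K,\nu)/\cD(b)$ is therefore unbounded.

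\section{Quadratic-Exponential Moments}\label{sec:mom}

For small $K$ and nonconstant $|h|$, the bound (\ref{old}) exceeds $2K\E_*|h|^2$ by a term of order $K^{3/2}$ \cite[Section~6]{V}. The optimal bound has no such excess.

\begin{thm}\label{th:small}
If $\E e^{\theta H^2}<\infty$ for some $\theta>0$, then
\[
\cB_1(K,\nu)\le2K\E H^2+O(K^2)\qquad\text{as }K\to0 .
\]
\end{thm}

\begin{proof}
The slopes in $\cA(K,\nu)$ are $\sqrt Ka$ with $a\in\cA(1,\nu)$. Put $Y:=u_a(\xi)-\langle u_a\rangle$. Pisier's inequality \cite{P} states that $\E e^{sY}\le\langle e^{\pi^2s^2a^2/8}\rangle$ for real $s$. By (\ref{sq}), the right-hand side is bounded uniformly in $a$ for small $|s|$. Hence, uniformly in $a$,
\[
\cD(\sqrt Ka)=\tfrac12K\,\E Y^2+\tfrac13K^{3/2}\E Y^3+O(K^2).
\]
Write $Y=\langle a\rangle\xi+Y_2$, and let $d^2:=\E Y_2^2$. The Hermite expansion gives $\E Y^2\le\langle a^2\rangle-d^2\le4\E H^2-d^2$. Since $\E\xi^3=0$ and the fourth moments are uniformly bounded, $|\E Y^3|\le Cd$. Finally, $-\frac12Kd^2+\frac13CK^{3/2}d\le C^2K^2/18$.
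\end{proof}

At the other end of its range, (\ref{old}) requires $\Psi(\theta)<\infty$ for some $\theta>2K$. The next result needs less than $\Psi(2K)<\infty$. Its weight is the one found by Ivanisvili and Russell \cite{IR} for the exponential integrability of functions on Gauss space.

\begin{thm}\label{th:crit}
Suppose the system satisfies (\ref{K}), and
\[
\Xi:=\E_*\frac{e^{2K|h|^2}}{(1+4K|h|^2)^{1/2}}<\infty .
\]
Then an invariant PDF exists, and every invariant PDF satisfies $\bD(p\|p_*)\le Ce^{C\Xi}$ with an absolute constant $C$. Existence can fail if the exponent $\frac12$ is replaced by any larger number.
\end{thm}

\begin{proof}
Let $\nu$ be the nominal law of $|h|$. The function $\chi(t):=e^{t/2}/\sqrt{1+t}$ is convex and nondecreasing on $\R_+$, so (\ref{sq}) gives $\langle\chi(a^2)\rangle\le\Xi$ on $\cA(K,\nu)$. For $x\ge1$ and $v\ge0$,
\[
v-x+4/x\le C_1\chi(v^2)\varphi(x).
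\]
Indeed, put $v=x+t/x$. Only $t>-4$ needs consideration, and there $v^2-x^2\ge2t$, $\sqrt{1+v^2}\le x(2+|t|)$, and $(t+4)(2+|t|)e^{-t}$ is bounded. Integration gives
\[
u_a(x)-u_a(1)\le\tfrac12x^2-4\ln x+C_1\Xi,\qquad x\ge1 .
\]
For $Y:=u_a(\xi)-u_a(1)$, it follows that $1-\Phi(1)\le\E e^Y<\infty$ and
\[
\E(Ye^Y)\le e^{C_1\Xi}\int_1^\infty\big(\tfrac12x^2+C_1\Xi\big)x^{-4}\rd x .
\]
Hence $\cB_1(K,\nu)\le Ce^{C\Xi}$, and Theorem~\ref{th:bound}(a) gives the entropy bound.

To prove existence, consider the drift $h1_{\{|x|\le k\}}$. It does not change the mean time to reach a larger ball from outside. The perturbed diffusion is therefore positive recurrent, like the nominal one, and has an invariant PDF $p_k$ \cite{B}. The entropy bound makes the ratios $p_k/p_*$ uniformly integrable over $p_*$. Any weak $L^1$ limit point of the $p_k$ is an invariant PDF for $h$.

For the last assertion, take (\ref{OU}) with $a(x)=x_+$. The moment with any exponent above $\frac12$ is finite. However, the total drift vanishes for $x>0$, so there is no invariant PDF.
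\end{proof}

\section{Illustration for Linear Noise Drifts}\label{sec:lin}

Suppose $p_*$ is a centred Gaussian PDF and $h(x)=Nx$, with $N$ of rank one. Then the nominal law $\nu$ of $|h|$ is that of $s|\xi|$ for some $s>0$. Put $L:=2s\sqrt K$. The bound (\ref{old}) applies for $L<1$, and we compare it with the optimal bound as $\delta:=1-L\to0+$.

The slope (\ref{b}) is $b(x)=Ly(x)$, where $2(1-\Phi(y(x)))=1-\Phi(x)$. It is $L$-Lipschitz by (\ref{incr}), and $y(x)=x+(\ln2)/x+O(x^{-3})$ as $x\to\infty$. For either of the two slopes in Theorem~\ref{th:bound}(d), the primitive is therefore
\[
u(x)=L\big(\tfrac12x^2+\ln2\,\ln x\big)+C_L+O(x^{-2}),\qquad x\to\infty,
\]
uniformly for $L$ near one, with $C_L$ bounded. Under the corresponding tilted PDF, $\sqrt\delta\,x$ converges in law, together with its second moment, to the density proportional to $z^{\ln2}e^{-z^2/2}$ on $\R_+$. The second moment of this density is $1+\ln2$, and $\ln\langle e^u\rangle=O(\ln(1/\delta))$. Hence
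\begin{equation}\label{lin}
\cB_1(K,\nu)\sim\frac{1+\ln2}{2\delta}.
\end{equation}

For this law, $\Psi(\theta)=-\frac12\ln(1-2\theta s^2)$. The bound (\ref{old}) equals $L^2v/2$, where $v>1$ solves $(1-L^2)v=1+\ln v$. It is asymptotic to $\ln(1/\delta)/(4\delta)$, and so exceeds (\ref{lin}) by a logarithmic factor.

In the scalar system (\ref{OU}), the linear drift $h(x)=sx$ itself gives a Gaussian $p$ of variance $1/\delta$, whose relative entropy is asymptotic to $1/(2\delta)$. Rearranging the magnitude of this drift into a nondecreasing function thus raises the entropy by the limiting factor $1+\ln2$. By (\ref{lin}), no system with the same $K$ and $\nu$, in any dimension, gives a larger limiting factor.

\section{Conclusion}\label{sec:conc}

For uniformly elliptic systems with a strongly log-concave nominal PDF, we have expressed the worst-case relative entropy and R\'enyi divergences of the invariant PDF through the gain coefficient and a stochastic bound on the noise drift. A Gaussian rearrangement inequality identifies the extremal system for saturating drifts, and for all drifts and orders at least one under condition (\ref{slope}).

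Two questions remain open. We have not solved the scalar problem (\ref{answer}) in closed form for a general law. Also, the construction in Theorem~\ref{th:ach} uses a nonzero nominal flux, and we do not know whether the bound $\cD_\beta(b)$ holds for all drifts when the nominal system is reversible with additive noise.

\end{document}
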